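# The Cost of Shrinking a Hyperbox in Discrete Optimization via Simulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a hyperbox can be closed around an unknown optimum. We consider objectives on $\{1,\dots,n\}^D$ that have exactly one local minimum in every hyperbox. For each fixed $D\ge2$, the best randomized algorithm needs $\Theta((\ln n)^D)$ noise-free evaluations to find the optimum in the worst case, and $\Theta((\ln n)^{D-1})$ to halve one side of the box without losing it. For growing $D$, we locate the onset of exponential cost at $\ln n\approx D$, up to a factor of order $\ln D$ on either side. If $\ln n\ge20D\ln(2D)$, at least $\frac14(\ln n/(11D))^D$ evaluations are necessary. If $\ln n=o(D/\ln D)$, a new hyperbox algorithm needs only $e^{o(D)}$ in expectation. The algorithms extend to sub-Gaussian simulation noise under an indifference-zone assumption.

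*Key words:* optimization via simulation; random search; unimodality; query complexity

## 1. Introduction

Many simulated systems are designed by choosing integer quantities such as stock levels and buffer sizes. The resulting *discrete optimization via simulation* (DOvS) problems have too many solutions to enumerate, so algorithms concentrate their effort on a most promising area (MPA) that shrinks as the search proceeds.

COMPASS (Hong and Nelson 2006) uses a polytope as its MPA. The adaptive hyperbox algorithm (AHA) of Xu, Nelson, and Hong (2011) uses an axis-parallel box, with the aim of scaling to high dimension. Those authors explain its success through a deterministic model in which the incumbent is already optimal. In that model, a few evaluations shrink all $D$ sides by a constant factor at once. This leaves open what it costs to shrink the box around an optimum that is still unknown.

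The question requires some structure. For arbitrary objectives on $\{1,\dots,n\}^D$, even a local minimum costs $\Theta(n^{D/2})$ evaluations for fixed $D\ge4$ (Aldous 1983, Zhang 2009). Discrete convexity permits polynomial algorithms (Zhang et al. 2023), but it is a quantitative condition that hyperbox methods do not use. The natural condition for these methods is that confining the search to a box never creates a false local optimum. Objectives with a unique local minimum in every box are called *totally unimodal*.

The one-dimensional case is classical (Kiefer 1953). For $D=2$, Demaine and Langerman (2005) obtained bounds of order $(\ln n)^2$, the lower one by an adversary argument. For $n=2$, these are the completely unimodal functions of Hammer et al. (1988) and Williamson Hoke (1988). There, the random-facet methods of Kalai (1992) and Matoušek et al. (1996) are subexponential in $D$; see Gärtner (2002). Anikin et al. (2026) study special continuous classes that sign-based box splitting solves exactly.

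For general $D$ and $n$, nested bisection uses $O((\ln n)^D)$ evaluations at fixed $D$. One might expect to do much better, because nested bisection has been beaten for Tarski fixed points (Fearnley et al. 2022) and for contraction maps (Chen et al. 2024). We prove three results.

- **Nested bisection has the optimal order in every fixed dimension.** For $D\ge2$ and $\ln n\ge20D\ln(2D)$, every randomized algorithm needs $\frac14(\ln n/(11D))^D$ evaluations on some totally unimodal objective (Theorem 2). No MPA geometry or sampling distribution therefore gives a bound polynomial in $D$ and $\ln n$ for this class.
- **Shorter ranges escape exponential cost.** A randomized hyperbox algorithm needs $e^{o(D)}$ evaluations in expectation whenever $\ln n=o(D/\ln D)$ (Theorem 1).
- **AHA can be far from these limits.** With a fixed number of uniform samples per iteration and large $D$, its basic version needs nearly $n$ iterations on a separable convex objective (Proposition 3).

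To our knowledge, the optimal order was not known for any $D\ge3$. The lower bound hides $D$ valleys inside one another. The difficulty is to give each valley fresh randomness in many places without creating a second local minimum in any box. We do this by reading a solution as the values of a polynomial and perturbing its coefficients. The valleys are then unisolvent families in the sense of Motzkin (1949) and Tornheim (1950), and an alternation argument controls all boxes at once. A single hidden valley appears in the planar lower bound of Etessami et al. (2020). Our algorithm adapts Kalai's idea of collecting many useful facets and optimizing over a random one.

Section 2 states the problem, §3 presents the algorithm, §4 gives the lower bounds, and §5 concludes. The longer proofs are in the appendix.

## 2. Background

We minimize $g(\mathbf x)=\mathrm E[G(\mathbf x)]$ over $\Theta=\{1,\dots,n\}^D$, where $n\ge2$ and $G(\mathbf x)$ is a simulation output. Except in §3.2, an *evaluation* returns $g(\mathbf x)$ exactly. Two solutions are *neighbors* if they differ by a unit vector $\pm\mathbf e_i$. Throughout, $\|\cdot\|$ is the maximum norm.

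A *hyperbox* $B\subseteq\Theta$ is a product of nonempty integer intervals $[l_i,u_i]$. Its *size* is $\sum_i(u_i-l_i)$, and its *dimension* is the number of $i$ with $l_i<u_i$. Its *slices* are the sets $\{\mathbf x\in B:x_i=t\}$, indexed by the pairs $(i,t)$.

**Definition.** A solution $\mathbf x\in B$ is a *local minimum of $B$* if no neighbor in $B$ has a smaller value. The objective is *totally unimodal* if every hyperbox has exactly one local minimum.

That local minimum is then the unique minimizer of $g$ on the box. We write $\mathbf x^*$ for the minimizer on $\Theta$.

**Definition.** $Q(D,n)$ is the least $T$ such that some randomized algorithm, using at most $T$ evaluations, returns $\mathbf x^*$ with probability at least $3/4$ for every totally unimodal $g$.

Our benchmark is the following standard method.

**Algorithm 1** (Nested bisection on $B$)

*Step 0.* If $B$ is a single solution, evaluate and return it.

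*Step 1.* Let $i$ be the last coordinate with $l_i<u_i$. Solve the slice $x_i=\lfloor(l_i+u_i)/2\rfloor$ recursively, obtaining $\mathbf z$.

*Step 2.* If neither of $\mathbf z\pm\mathbf e_i$ is a better solution in $B$, return $\mathbf z$. Otherwise keep the part of $B$ strictly on the side of the better neighbor, and go to Step 0.

**Proposition 1.** *For totally unimodal $g$, Algorithm 1 finds $\mathbf x^*$ with at most $5(1+\log_2n)^D$ evaluations. Its first pass halves one side with at most $5(1+\log_2n)^{D-1}+2$ evaluations.*

*Proof.* Suppose $\mathbf z+\mathbf e_i$ is better than $\mathbf z$; the other case is symmetric. Then $\mathbf z-\mathbf e_i$ is not better, since a three-point box would otherwise have two local minima. Thus $\mathbf z$ is the local minimum of the discarded part, which therefore excludes the optimum. With $\ell=1+\lfloor\log_2n\rfloor\ge2$, the cost satisfies $T_0=1$ and $T_D\le\ell(T_{D-1}+2)$. Hence $T_D\le5\ell^D$. □

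## 3. Random-Slice Hyperbox

We give the algorithm for exact evaluations in §3.1 and treat noise in §3.2.

### 3.1. The Random-Slice Hyperbox Algorithm

A *check* of $\mathbf x$ in $B$ compares $\mathbf x$ with its neighbors in $B$ and costs at most $2D+1$ evaluations. Let $k(B,\mathbf x)$ be the size of the smallest hyperbox containing
$$S(B,\mathbf x)=\{\mathbf y\in B:g(\mathbf y)\le g(\mathbf x)\}.$$
The algorithm does not know $k(B,\mathbf x)$ and works with an integer guess $M$. It first explores small boxes to find many slices that meet $S(B,\mathbf x)$. It then solves one such slice at random, which on average rules out at least half of them.

Set $L=\ln(nD)$ and
$$\gamma=\max\{400,\ 5\ln D,\ 20\sqrt{D/L}\},\qquad \beta(d,M)=(1-200/\gamma)^{-d}(M+1)^\gamma .$$
A call *reaches* its starting solution and every solution to which it or one of its subcalls moves. Let $W$ be the smallest hyperbox containing the solutions that the call has reached so far.

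**Algorithm 2** ($\mathrm{RSH}(B,\mathbf x,M)$, where $B$ has dimension $d$)

*Step 0.* Check $\mathbf x$ in $B$, and return it if it is a local minimum. If $M=0$, move to better neighbors until a local minimum is found, and return it. Otherwise set $\mathbf y=\mathbf x$.

*Step 1.* While $\operatorname{size}(W)<M/4$, do the following. Extend $W$ by $\lfloor M/(8D)\rfloor$ at both ends of every side, and let $B'$ be the intersection with $B$. Set $\mathbf y=\mathrm{RSH}(B',\mathbf y,\lfloor M/2\rfloor)$. Return $\mathbf y$ if it is a local minimum of $B$; otherwise move $\mathbf y$ to a better neighbor in $B$.

*Step 2.* Choose uniformly a slice $A$ of $B$ that meets $W$ and excludes $\mathbf x$. Take a reached solution $\mathbf y\in A$ and set $\mathbf z=\mathrm{RSH}(A,\mathbf y,M)$. Return $\mathbf z$ if it is a local minimum of $B$; otherwise move to a better neighbor $\mathbf z'\in B$.

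*Step 3.* For $l=0,1,\dots$, let $M_l$ be the largest integer in $[0,M-1]$ with $\beta(d,M_l)\le2^l$, skipping $l$ if there is none. Run $\mathrm{RSH}(B,\mathbf z',M_l)$ for at most $2^{l+2}$ checks. Return its answer if it finishes.

**Theorem 1.** *Let $g$ be totally unimodal. From any starting solution, $\mathrm{RSH}(\Theta,\mathbf x,D(n-1))$ returns $\mathbf x^*$ with probability 1. Its expected number of evaluations is at most*
$$(2D+1)\exp\{40\sqrt{DL}+(400+5\ln D)L\}.\tag{1}$$

The proof is in Appendix A. By Markov's inequality, $Q(D,n)$ is at most four times (1).

### 3.2. Simulation Noise

Both algorithms use $g$ only through comparisons of neighbors, so an indifference-zone assumption suffices to handle noise.

**Assumption 1.** *Replications are independent, $G(\mathbf x)-g(\mathbf x)$ is sub-Gaussian with variance parameter $\sigma^2>0$, and the objective values of neighbors differ by at least $\delta>0$. Both $\sigma$ and $\delta$ are known.*

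**Proposition 2.** *Suppose Assumption 1 holds and $\alpha\in(0,1)$. Decide the $t$th comparison from $\lceil4\sigma^2\delta^{-2}\ln(2t^2/\alpha)\rceil$ new replications of each solution. Then either algorithm follows its noise-free run with probability at least $1-\alpha$.*

*Proof.* With $N$ replications of each solution, a comparison errs with probability at most $e^{-N\delta^2/(4\sigma^2)}$. The probability of any error is therefore at most $\sum_t\alpha/(2t^2)<\alpha$. □

## 4. Lower Bounds

Our main result applies to every algorithm, whatever its MPA and sampling scheme.

**Theorem 2.** *Let $D\ge2$ and $\ln n\ge20D\ln(2D)$.*

*(a) We have*
$$Q(D,n)\ge\frac14\left(\frac{\ln n}{11D}\right)^D.$$

*(b) Suppose a randomized algorithm uses at most $T$ evaluations and returns a hyperbox in which some coordinate takes at most $\lceil n/2\rceil$ values. If this box contains $\mathbf x^*$ with probability at least $3/4$ for every totally unimodal $g$, then*
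$$T\ge\frac1{10}\left(\frac{\ln n}{11D}\right)^{D-1}.$$

We build nested valleys in §4.1, transfer them to the lattice in §4.2, and randomize them in §4.3.

### 4.1. The Nested Valleys

Let $\tau_i=i/(3D^2)$ for $1\le i\le D$, so that $\sum_i\tau_i\le1/3$. For $\mathbf u\in\mathbb R^D$, define the coefficients $\mathbf a(\mathbf u)=(a_1,\dots,a_D)$ by
$$u_i=\sum_{l=1}^Da_l\tau_i^{\,l-1},\qquad 1\le i\le D.$$
The coefficients of each Lagrange basis polynomial are at most $e^{1/3}(3D^2)^{D-1}$ in absolute value. Hence
$$\|\mathbf a(\mathbf u)\|\le K\|\mathbf u\|,\qquad K=(3D^2)^D.\tag{2}$$

Let $w_1$ be a constant, and let $w_j:\mathbb R^{j-1}\to\mathbb R$ be any 1-Lipschitz functions for $2\le j\le D$. Define
$$r_j(\mathbf u)=a_j-w_j(a_1,\dots,a_{j-1}),\qquad V_j=\{\mathbf u:r_{j+1}(\mathbf u)=\dots=r_D(\mathbf u)=0\}.$$
Then $\mathbb R^D=V_D\supset\dots\supset V_0=\{\mathbf u^*\}$. The map $(a_1,\dots,a_j)$ is a homeomorphism from $V_j$ onto $\mathbb R^j$.

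**Lemma 1.** *Let $j\ge1$, and let $\mathbf u\ne\mathbf v$ lie in $V_j$. Suppose there are indices $i_1<\dots<i_j$ with $(-1)^{j-t}(v_{i_t}-u_{i_t})\ge0$ for all $t$. Then $a_j(\mathbf v)>a_j(\mathbf u)$ and $r_j(\mathbf v)>r_j(\mathbf u)$.*

*Proof.* Put $\Delta=\mathbf a(\mathbf v)-\mathbf a(\mathbf u)$ and $P(z)=\sum_l\Delta_lz^{l-1}$. For $l>j$, the Lipschitz condition gives $|\Delta_l|\le\max_{i<l}|\Delta_i|$. Thus $\|\Delta\|=\max_{l\le j}|\Delta_l|>0$.

The divided difference of $P$ on any $l$ of the nodes, $z_1<\dots<z_l$, equals
$$\sum_{t=1}^l\frac{P(z_t)}{\prod_{s\ne t}(z_t-z_s)}=\Delta_l+\sum_{q=1}^{D-l}\Delta_{l+q}\,c_q .$$
Here $c_q$ is the sum of all monomials of degree $q$ in $z_1,\dots,z_l$, so $0\le c_q\le3^{-q}$. The divided difference is therefore within $\|\Delta\|/2$ of $\Delta_l$.

The $t$th denominator has sign $(-1)^{l-t}$. So the divided difference on the last $l$ of $\tau_{i_1},\dots,\tau_{i_j}$ is nonnegative. For $l<j$, the one on the last $l$ of $\tau_{i_1},\dots,\tau_{i_{j-1}}$ is nonpositive. It follows that $|\Delta_l|\le\|\Delta\|/2$ for $l<j$, and $\Delta_j\ge-\|\Delta\|/2$. Hence $\Delta_j=\|\Delta\|$ and $r_j(\mathbf v)-r_j(\mathbf u)\ge\|\Delta\|/2$. □

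Applying the lemma in both directions shows that the projection of $V_j$ onto any $j$ coordinates is injective. By invariance of domain, it is a homeomorphism onto an open set.

Now set $F(\mathbf u^*)=0$ and
$$F(\mathbf u)=6Kj+\operatorname{sgn}(r_j(\mathbf u))\,a_j(\mathbf u),\qquad\mathbf u\in V_j\setminus V_{j-1}.\tag{3}$$
This value reveals on which side of $V_{j-1}$ the point lies, but not how far away it is. On $[0,2]^D$, (2) shows that a smaller $j$ always gives a smaller value. Moreover, $F$ attains its minimum on every nonempty compact $C\subseteq[0,2]^D$, because it is continuous on $C\cap V_j$ for the least $j$ that makes this set nonempty.

### 4.2. The Lattice Problem

Restricting $F$ to a grid could create false local minima. Instead, we let each lattice solution represent a face of a grid.

Given shifts $\xi_i\in[0,1]$, call the numbers $\mu_{i,t}=2(t+\xi_i)/n$, $t\in\mathbb Z$, the *marks* of coordinate $i$. Define
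$$C_i(2t)=\{\mu_{i,t}\},\qquad C_i(2t+1)=[\mu_{i,t},\mu_{i,t+1}],\qquad C(\mathbf x)=\prod_iC_i(x_i).$$
Every point of $C(\mathbf x)$ is within $3/n$ of $\mathbf x/n$ and lies in $[0,2]^D$. For $\eta>0$, let
$$g(\mathbf x)=\min_{C(\mathbf x)}F+\eta\,\#\{i:x_i\text{ is odd}\},\qquad\mathbf x\in\Theta.\tag{4}$$

**Condition 1.** For each $j$, no point of $V_j$ has more than $j$ coordinates at marks.

**Condition 2.** Any two distinct numbers among $\min_{C(\mathbf x)}F$, $\mathbf x\in\Theta$, differ by at least $2\eta$.

**Lemma 2.** *Under Conditions 1 and 2, $g$ is totally unimodal. If $\mathbf u^*$ lies in some cell $C(\mathbf x)$, then it lies in $C(\mathbf x^*)$.*

The proof is in Appendix B.

### 4.3. The Random Instance

Set $b=\lfloor\ln n/(4D)\rfloor$ and $\Lambda=36bD^23^b$, and define
$$\rho_j=0.8\Lambda^{1-j},\qquad h_j=D\rho_j,\qquad R_j=\frac{\rho_j}{6D3^b}.$$
Then $R_{j-1}=6bh_j$ and $\Lambda^{-D}\le R_j\le h_j/2$. The hypothesis of Theorem 2 gives $b\ge3$ and $b/2\ge\ln n/(11D)$. It also gives
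$$\ln(6K\Lambda^D)\le D(6.5+4\ln D+2b)\le\ln n.$$
By (2), it follows that
$$\|\mathbf a(\mathbf u)-\mathbf a(\mathbf x/n)\|\le3K/n\le R_j/2\qquad\text{for all }\mathbf u\in C(\mathbf x)\text{ and all }j.\tag{5}$$

Make the following choices independently. The shifts $\xi_i$ are uniform on $[0,1]$, and $w_1$ is uniform on $[0.1,0.9]$. For $j\ge2$, give each point of $h_j\mathbb Z^{j-1}$ a *height* uniform on $[0,\rho_j]$. Define $w_j$ by linear interpolation on the standard triangulation, which divides each cube according to the ordering of the fractional coordinates.

Each partial derivative of $w_j$ on a simplex is at most $\rho_j/h_j=1/D$ in absolute value, so $w_j$ is 1-Lipschitz. Its value at any point is a convex combination of at most $D$ heights, located within distance $h_j$. One of them has weight at least $1/D$. We regard $w_1$ as a single height with a range of length $\rho_1$.

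Condition 1 holds almost surely. Indeed, given the $w$'s, any $j$ prescribed marks in distinct coordinates determine at most one point of $V_j$. The independent shift of another coordinate puts a mark at that point with probability zero, and there are only countably many choices. Condition 2 holds with probability tending to 1 as $\eta\downarrow0$.

Say that an evaluation at $\mathbf x$ *touches level $j$* if $C(\mathbf x)\cap V_j\ne\varnothing$.

**Lemma 3.** *For every $\eta>0$ and $0\le j\le D$, an algorithm making at most $T$ evaluations touches level $j$ with probability at most $T(2/b)^{D-j}$.*

The proof is in Appendix C.

*Proof of Theorem 2.* Every coordinate of $\mathbf u^*$ is within $\sum_{j\ge2}\rho_j\le0.001$ of $w_1$, so $\mathbf u^*$ lies in some cell. Under Conditions 1 and 2, Lemma 2 gives $\mathbf u^*\in C(\mathbf x^*)$. In particular, $|x_i^*/n-w_1|\le0.002$ for all $i$.

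(a) Treat the returned solution as one more evaluation. If it equals $\mathbf x^*$, it touches level 0. Applying Lemma 3 and letting $\eta\downarrow0$ gives $3/4\le(T+1)(2/b)^D$. Since $(b/2)^D\ge9/4$, we obtain $T\ge\frac14(b/2)^D$.

(b) The set $V_1$ does not depend on $w_1$, and neither does the value of an evaluation that misses level 1. Thus the event that all evaluations miss level 1, and the output on that event, are determined without $w_1$. For this output to contain $\mathbf x^*$, the variable $w_1$ must fall in a prescribed interval of length at most $0.504$. This has probability at most $0.63$. Letting $\eta\downarrow0$ gives $3/4\le0.63+T(2/b)^{D-1}$, which proves the claim. □

Under Condition 2, neighboring values in (4) differ by at least $\eta$, and rescaling makes this gap $\delta$. The theorem therefore also bounds the number of replications needed under Assumption 1.

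### 4.4. Comparison

Proposition 1 and Theorems 1 and 2 give the following.

**Corollary 1.**

1. *For fixed $D\ge2$, $Q(D,n)=\Theta((\ln n)^D)$ as $n\to\infty$. Halving one side, in the sense of Theorem 2(b), costs $\Theta((\ln n)^{D-1})$.*
2. *If $D\to\infty$ and $\ln n\ge D^{1+\epsilon}$ for a fixed $\epsilon>0$, then $\ln Q(D,n)=\Theta(D\ln\ln n)$.*
3. *As $D\to\infty$, $D^{-1}\ln Q(D,n)$ tends to $0$ if $\ln n=o(D/\ln D)$, and to $\infty$ if $\ln n\ge20D\ln(2D)$.*

We now compare AHA with these bounds, using Algorithm 2 of Xu et al. (2011) without the stopping-test modification. In each coordinate, its box extends from the incumbent to the nearest different visited value on each side, endpoints included. If there is no such value, it extends to the boundary of $\Theta$. An iteration draws $m$ independent uniform solutions from the box and keeps the best solution seen.

**Proposition 3.** *Let $n\ge3$ and $q=m3^{1-D}<1/2$. Start AHA at $(2,\dots,2,n)$ on the noise-free objective*
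$$g(\mathbf x)=x_D+n\sum_{i<D}|x_i-2|.$$
*The expected number of iterations needed to reach the optimum is at least $(n-1)^{1-2q}$.*

The proof is in Appendix D. This objective is separable, convex, and totally unimodal, yet for $m=5$ and $D=10$ the exponent exceeds $0.999$. Samples rejected because of their other coordinates still shorten the box in coordinate $D$, and AHA must later cross each boundary that they create.

## 5. Conclusion

For totally unimodal objectives in fixed dimension, each additional coordinate multiplies the worst-case cost by order $\ln n$. The fast simultaneous shrinkage that occurs around a known optimum therefore cannot be guaranteed around an unknown one. When $\ln n=o(D/\ln D)$, however, random slices avoid exponential dependence on dimension.

Theorem 2 requires long coordinate ranges and uses objectives with large jumps between neighbors. It does not decide whether a bound polynomial in $n$ and $D$ is possible. The constants in Theorem 1 are too large to predict practical performance, and we have not shown that the dependence on $\sigma/\delta$ in Proposition 2 is optimal.

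## Appendix

### A. Proof of Theorem 1

A call returns only a checked local minimum of its box, so every answer is correct. We prove by induction on $d+M$ that a call with $k(B,\mathbf x)\le M$ uses at most $\beta(d,M)$ checks in expectation. If $d=0$ or $M=0$, then $\mathbf x$ is optimal and one check suffices. Assume $d,M\ge1$.

Every set $S(B,\mathbf x)$ is connected, because descent from any of its points ends at the unique local minimum. It therefore meets exactly $k(B,\mathbf x)+D$ slices. The reached solutions form a connected subset of $S(B,\mathbf x)$, since each move is an improving step from a reached solution. Hence every slice meeting $W$ contains a reached solution.

*Step 1.* The box $B'$ has size at most $\lfloor M/2\rfloor$, so the induction hypothesis applies to the subcall. A better neighbor of its minimizer lies outside $B'$. Each pass that does not return thus increases $\operatorname{size}(W)$ by more than $M/(8D)$, and there are at most $2D$ passes. Together with the checks made directly in Steps 0 and 2, the expected cost is at most
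$$2+2D\{1+\beta(d,\lfloor M/2\rfloor)\}\le6D(2/3)^\gamma\beta(d,M)\le\frac8\gamma\,\beta(d,M).$$
The last inequality uses $D\le e^{\gamma/5}$ and $\gamma\ge400$.

*Step 2.* The slice $A$ has dimension $d-1$, and $k(A,\mathbf y)\le M$. The subcall costs at most $\beta(d-1,M)=(1-200/\gamma)\beta(d,M)$ in expectation.

*Step 3.* Step 2 chooses among $r=\operatorname{size}(W)$ slices, where $M/4\le r\le M$. Order them by nonincreasing minimum value. If the $i$th is chosen and Step 3 is entered, none of the first $i$ meets $S(B,\mathbf z')$. Thus $k'=k(B,\mathbf z')\le M-i$.

Let $l_0\ge0$ be the least integer with $2^{l_0}\ge\beta(d,k')$. For $l\ge l_0$ we have $M_l\ge k'$. By induction and Markov's inequality, each such attempt fails with conditional probability at most $1/4$. Given $\mathbf z'$, the expected cost of Step 3 is at most
$$\sum_{l<l_0}2^{l+2}+\sum_{t\ge0}4^{-t}2^{l_0+t+2}\le24\beta(d,k').$$
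Averaging over the slice gives at most $(192/\gamma)\beta(d,M)$, because
$$\frac1r\sum_{i=1}^r(M+1-i)^\gamma\le\frac{(M+1)^{\gamma+1}}{r(\gamma+1)}\le\frac8\gamma(M+1)^\gamma .$$

The three contributions sum to at most $\beta(d,M)$, completing the induction. Finally,
$$\beta(D,D(n-1))\le\exp\{400D/\gamma+\gamma L\},$$
and the choice of $\gamma$ gives (1). □

### B. Proof of Lemma 2

Fix a hyperbox $B$. The union $U$ of its cells is a closed box in $\mathbb R^D$. Let $\mathbf x$ be a local minimum of $B$, and let $\mathbf p$ minimize $F$ on $C(\mathbf x)$. We first record one fact:

(∗) If $p_i=\mu_{i,t}$ and $2t$ belongs to the $i$th range of $B$, then $x_i=2t$.

Otherwise $x_i=2t\pm1$. Changing it to $2t$ gives a subcell that still contains $\mathbf p$, and so lowers $g$ by $\eta$.

*The point $\mathbf p$ is the unique minimizer of $F$ on $U$.* This is clear if $\mathbf p=\mathbf u^*$. Otherwise $\mathbf p\in V_j\setminus V_{j-1}$ for some $j\ge1$; let $s=\operatorname{sgn}r_j(\mathbf p)$. By Condition 1, we can choose $I=\{i_1<\dots<i_j\}$ containing every coordinate in which $\mathbf p$ is at a mark.

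Fix $t$, and put $i=i_t$ and $\omega=-s(-1)^{j-t}$. The projection of $V_j$ onto the coordinates in $I$ is a homeomorphism onto an open set. So for small $\epsilon>0$ there is a point $\mathbf p(\epsilon)\in V_j$ whose $i$th coordinate is $p_i+\omega\epsilon$ and whose other coordinates in $I$ are unchanged, with $\mathbf p(\epsilon)\to\mathbf p$. Lemma 1 gives $s\,a_j(\mathbf p(\epsilon))<s\,a_j(\mathbf p)$. The sign of $r_j$ is unchanged for small $\epsilon$, so
$$F(\mathbf p(\epsilon))<F(\mathbf p).$$

The coordinates outside $I$ remain in the interiors of their intervals. Since $\mathbf p(\epsilon)\notin C(\mathbf x)$, the number $p_i$ must be the end of $C_i(x_i)$ in direction $\omega$.

Suppose $U$ extended beyond $p_i$ in that direction. Then $x_i$ would be even by (∗), and the neighbor $\mathbf x+\omega\mathbf e_i$ would lie in $B$ with a cell containing $\mathbf p(\epsilon)$. By Condition 2 this neighbor would be better than $\mathbf x$, a contradiction. Therefore
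$$s(-1)^{j-t}(v_{i_t}-p_{i_t})\ge0\qquad\text{for all }\mathbf v\in U\text{ and all }t.$$

For $\mathbf v\in U\cap V_j$ with $\mathbf v\ne\mathbf p$, Lemma 1 now gives $s\,r_j(\mathbf v)>s\,r_j(\mathbf p)>0$ and $s\,a_j(\mathbf v)>s\,a_j(\mathbf p)$. Hence $F(\mathbf v)>F(\mathbf p)$. Points of $U$ outside $V_j$ have larger values by (3).

*The point $\mathbf p$ and the box $B$ determine $\mathbf x$.* If $p_i$ is not a mark, only one set $C_i(\cdot)$ contains it. If $p_i=\mu_{i,t}$, then either (∗) forces $x_i=2t$, or $2t$ is outside the range of $B$ and only one of $2t\pm1$ is inside it. So $B$ has exactly one local minimum. Taking $B=\Theta$ proves the last assertion. □

### C. Proof of Lemma 3

Condition on the algorithm's random seed and on the shifts. The *$j$-distance* between evaluations at $\mathbf x$ and $\mathbf y$ is $\max_{l\le j}|a_l(\mathbf x/n)-a_l(\mathbf y/n)|$, taken to be zero for $j=0$.

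For $j\ge1$, list in time order the evaluations that touch level $j$.

- Such an evaluation is a *$j$-anchor* if its $j$-distance from every earlier $j$-anchor exceeds $R_j$. Each evaluation touching level $j$ is assigned to the earliest $j$-anchor within $j$-distance $R_j$, possibly itself.
- A $j$-anchor $\mathbf x$ has *label* $0$ if $|r_j(\mathbf x/n)|\le3R_j$. Otherwise its label is the sign of $r_j(\mathbf x/n)$.
- A $j$-anchor with label $0$ is *fresh* if no earlier $j$-anchor with label $0$ lies within $(j-1)$-distance $3h_j$.

Let $N_j$ count the $j$-anchors and $H_j$ the fresh ones. Let $N_0$ indicate that level 0 is touched.

The function $r_j$ is 2-Lipschitz in $(a_1,\dots,a_j)$. By (5), throughout the cell of an evaluation it differs by at most $3R_j$ from its value at the assigned anchor. Consequently:

(∗∗) If an anchor has label $\pm$, then $r_j$ has that strict sign on the cell of every evaluation assigned to it.

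*Step 1: $N_{j-1}\le H_j+N_j/b$.* By (∗∗), an evaluation touching level $j-1$ is assigned to a $j$-anchor with label $0$. For $j=1$, this gives $N_0\le H_1$.

Let $j\ge2$. In $(j-1)$-distance, the closed balls of radius $R_{j-1}/2=3bh_j$ around the $(j-1)$-anchors are disjoint. Start from the $j$-anchor assigned to one center, which is within $R_j\le h_j$ of it. While the current anchor is not fresh, pass to an earlier $j$-anchor with label $0$ within $(j-1)$-distance $3h_j$. The first $b$ members of this chain stay in the ball. Each ball therefore contains a fresh anchor or $b$ distinct $j$-anchors, which proves the inequality.

*Step 2: $b\,\mathrm E[H_j]\le\mathrm E[N_j]$.* Condition also on all $w_i$ with $i\ne j$. Whenever a $j$-anchor $\mathbf x$ has label $0$, reveal the heights of $w_j$ located within $2h_j$ of $(a_1,\dots,a_{j-1})(\mathbf x/n)$. For $j=1$, reveal $w_1$.

Whether an evaluation touches level $j$ does not depend on $w_j$. The labels and revealed heights determine every response, as follows.

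- If the evaluation misses level $j$, its value does not depend on $w_j$.
- If its anchor has label $s=\pm$, then (∗∗) shows that its cell minimum is $6Kj+\min_{C(\mathbf x)\cap V_j}s\,a_j$.
- If its anchor has label $0$, the revealed heights determine $w_j$ on its cell, because $3R_j/2+h_j\le2h_j$.

Now consider a *blind run*. Successive $j$-anchors receive independent uniform labels from $\{+,-,0\}$, drawn independently of $w_j$. Revelations, responses, and freshness follow the rules above as though these labels were correct. In this run, the unrevealed heights remain independent and uniform given the history.

At a fresh anchor $\mathbf x$, none of the heights that determine $r_j(\mathbf x/n)$ has been revealed before, and one of them has weight at least $1/D$. So the conditional probability that $|r_j(\mathbf x/n)|\le3R_j$ is at most $6R_jD/\rho_j=3^{-b}$. The heights revealed at that step decide this event. Hence
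$$Z=\prod_{\text{fresh anchors }\mathbf x}3^b\,\mathbf 1\{|r_j(\mathbf x/n)|\le3R_j\}$$
is the final value of a nonnegative supermartingale starting at 1, and $\mathrm E[Z]\le1$.

Given $w_j$, the first $N_j$ random labels agree with those of the real run with probability $3^{-N_j}$. In that case the two runs coincide and $Z=3^{bH_j}$. Thus
$$\mathrm E\big[3^{\,bH_j-N_j}\big]\le1,$$
and Jensen's inequality proves Step 2.

The two steps give $\mathrm E[N_{j-1}]\le(2/b)\,\mathrm E[N_j]$. Since $N_D\le T$, and touching level $j$ implies $N_j\ge1$, the lemma follows. □

### D. Proof of Proposition 3

Call a sample *valid* if its first $D-1$ coordinates all equal 2. Only valid samples can replace the incumbent $\hat{\mathbf x}$. The box contains the values 1, 2, and 3 in each of those coordinates. So an iteration includes a valid sample with probability at most $q$, independently of the samples' last coordinates.

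The visited last coordinates divide $[1,\hat x_D]$ into gaps. Let $\theta=1-2q$, and let $\Psi$ be the sum of the $\theta$th powers of the gap lengths. Initially $\Psi=(n-1)^\theta$, and at the optimum $\Psi=0$.

An iteration affects only the gap adjacent to $\hat x_D$, of length $\ell$, and only if some sample has a smaller last coordinate than the incumbent. Condition on this event. The first such sample lies at a distance $Y$ that is uniform on $\{1,\dots,\ell\}$, and
$$\mathrm E[Y^\theta+(\ell-Y)^\theta]=\frac{2\sum_{t=1}^\ell t^\theta-\ell^\theta}{\ell}\ge\frac{2\ell^\theta}{1+\theta}-1=\frac{\ell^\theta}{1-q}-1.$$

If no sample is valid, the gap is split at $Y$, and further splits cannot decrease $\Psi$. Otherwise $\Psi$ falls by at most $\ell^\theta$. The expected change is therefore at least
$$(1-q)\left(\frac{\ell^\theta}{1-q}-1\right)-\ell^\theta\ge-1.$$
Since $\Psi$ is bounded, optional stopping gives the result. □

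## References

Aldous, D. 1983. Minimization algorithms and random walk on the $d$-cube. *Ann. Probab.* **11** 403–413.

Anikin, A., A. Gornov, T. Zarodnyuk, A. Gasnikov. 2026. Greedy sign-based box splitting: Exact solvable classes, sharp thresholds and order-oracle complexity. arXiv:2609.37444.

Chen, X., Y. Li, M. Yannakakis. 2024. Computing a fixed point of contraction maps in polynomial queries. *Proc. 56th ACM Sympos. Theory Comput.*

Demaine, E. D., S. Langerman. 2005. Optimizing a 2D function satisfying unimodality properties. *Proc. 13th Eur. Sympos. Algorithms.*

Etessami, K., C. Papadimitriou, A. Rubinstein, M. Yannakakis. 2020. Tarski's theorem, supermodular games, and the complexity of equilibria. *Proc. 11th Innovations Theoret. Comput. Sci.*

Fearnley, J., D. Pálvölgyi, R. Savani. 2022. A faster algorithm for finding Tarski fixed points. *ACM Trans. Algorithms* **18**(3).

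Gärtner, B. 2002. The Random-Facet simplex algorithm on combinatorial cubes. *Random Structures Algorithms* **20** 353–381.

Hammer, P. L., B. Simeone, T. M. Liebling, D. de Werra. 1988. From linear separability to unimodality: A hierarchy of pseudo-Boolean functions. *SIAM J. Discrete Math.* **1** 174–184.

Hong, L. J., B. L. Nelson. 2006. Discrete optimization via simulation using COMPASS. *Oper. Res.* **54** 115–129.

Kalai, G. 1992. A subexponential randomized simplex algorithm. *Proc. 24th ACM Sympos. Theory Comput.* 475–482.

Kiefer, J. 1953. Sequential minimax search for a maximum. *Proc. Amer. Math. Soc.* **4** 502–506.

Matoušek, J., M. Sharir, E. Welzl. 1996. A subexponential bound for linear programming. *Algorithmica* **16** 498–516.

Motzkin, T. S. 1949. Approximation by curves of a unisolvent family. *Bull. Amer. Math. Soc.* **55** 789–793.

Tornheim, L. 1950. On $n$-parameter families of functions and associated convex functions. *Trans. Amer. Math. Soc.* **69** 457–467.

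Williamson Hoke, K. 1988. Completely unimodal numberings of a simple polytope. *Discrete Appl. Math.* **20** 69–81.

Xu, J., B. L. Nelson, L. J. Hong. 2011. An adaptive hyperbox algorithm for high-dimensional discrete optimization via simulation problems. *INFORMS J. Comput.*, Articles in Advance, doi:10.1287/ijoc.1110.0481.

Zhang, H., Z. Zheng, J. Lavaei. 2023. Gradient-based algorithms for convex discrete optimization via simulation. *Oper. Res.* **71**(5).

Zhang, S. 2009. Tight bounds for randomized and quantum local search. *SIAM J. Comput.* **39** 948–977.
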